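# HOW MANY STEERABLE FILTERS FIT ON A GRID? SHARP ASYMPTOTIC BOUNDS FOR LOCALIZED SEPARABLE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cesa, Lang & Weiler (2022) build steerable CNNs for all compact $G\le \mathrm O(n)$ from one band-limited $\mathrm O(n)$-steerable basis. They leave open what a better basis, or one adapted to $G$, could gain. We study how large a basis on a stencil of side $s$ can be if every filter it generates must have small relative equivariance error on white-noise inputs.

Consider any separable sampling scheme with space–bandwidth product $O(s)$ per axis. As $s\to\infty$ and the error tends to zero, an $\mathrm O(n)$-steerable basis keeps at most a fraction $2^n/(n+1)!$ of the $s^n$ degrees of freedom. This is two thirds for pixels and one third for voxels, and the bound is attained. For a fixed sampling kernel with stable translates, the sharp fraction for voxels is $(\pi/6)^2$.

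For Gaussian sampling of growing width, and vanishing errors that are not exponentially small, we find the asymptotic size of the best basis for every compact $G$. In this regime the grid-aligned icosahedral group gains at most a factor $1.282$ over $\mathrm O(3)$, and a factor $1.270$ occurs. In the limit of infinite blur on a fixed stencil, at sufficiently small error, we compute both sizes exactly. Their ratio tends to $15/8$ as $s$ grows.

## 1 INTRODUCTION

A steerable CNN is equivariant in the continuum, but its filters are stored on a grid. Sampling breaks the symmetry, especially for rapidly oscillating filters. Implementations therefore discard part of the kernel basis, trading parameters for accuracy.

Cesa et al. (2022) reduce this trade-off to a single design choice. Their Wigner–Eckart theorem turns a $G$-steerable basis of scalar filters into a basis of kernels for any pair of field types. By restricting one band-limited $\mathrm O(n)$-steerable basis, they treat all subgroups at once. Their Limitations paragraph notes that a basis designed for a specific $G$ can be larger, and leaves the comparison of bases aside.

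This raises two questions. How large can the initial $\mathrm O(n)$ basis be? How much larger can a basis be if it only has to serve a subgroup, such as the icosahedral group of their Sec. 5.2?

**Contributions and Outline** We define the *capacity* of a stencil as the size of the largest steerable basis that meets a given error tolerance on white noise.

- Theorem 2.1 identifies a basis that is optimal for all field types at once.
- Theorem 2.2, our main result, bounds the asymptotic $\mathrm O(n)$ capacity of every localized separable sampling scheme, with sharp constants. In 3D, classical constructions keep a fraction $1/6$ (Hermite functions of bounded total degree) or $0.274$ (prolate functions on a ball). The optimum is $1/3$.
- Theorem 2.3 gives the asymptotic capacity of every compact $G$ under Gaussian sampling of growing width.
- Theorem 2.4 treats a fixed stencil under strong Gaussian blur.

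Sec. 5 evaluates the last two results for the icosahedral group. All proofs are in the Appendix.

## 2 THE CAPACITY OF A STENCIL

### 2.1 SAMPLED FILTERS AND THEIR EQUIVARIANCE ERROR

Throughout, $n\ge2$ is fixed, $s$ is odd and $0<\varepsilon<1$. The group $G\le\mathrm O(n)$ is compact, with Haar probability measure $dg$.

**Sampling Schemes** A *separable scheme* specifies, for each $s$, linearly independent real functions $\varphi_m\in L^2(\mathbb R)$, indexed by the integers $|m|<s/2$. The functions may depend on $s$. Voxel $y$ records $\langle f,\varphi_y\rangle$, where $\varphi_y=\varphi_{y_1}\otimes\dots\otimes\varphi_{y_n}$. Examples are box averaging, splines, ideal low-pass filtering and Gaussian blur.

Let $p$ be the orthogonal projection onto the span of the $\varphi_m$. Then $P=p^{\otimes n}$ projects onto the span $\mathcal U$ of the $\varphi_y$.

**Equivariance Error** A filter $K$ between fields of orthogonal types $\rho_{\rm in}$ and $\rho_{\rm out}$ outputs $\Lambda f=\sum_yK(y)\langle f,\varphi_y\rangle$ at the center of the stencil. Its vectorized kernel is
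$$\kappa=\sum_y\operatorname{vec}(K(y))\,\varphi_y\in\mathcal U\otimes V,$$
where $V$ carries $\rho=\rho_{\rm in}\otimes\rho_{\rm out}$. The group acts by $(g.\kappa)(x)=\rho(g)\kappa(g^{-1}x)$. The average $\Pi$ of this action is the projection onto steerable kernels. We set
$$\operatorname{err}(\kappa)=\|\kappa-\Pi\kappa\|/\|\kappa\| .$$
Appendix H.1 of Cesa et al. (2022) tests a filter by rotating a fine input, downsampling it, and comparing outputs. Our error is a mean-square version of that test. Indeed, for white noise $f$,
$$\frac{\int_G\mathbb E\,|\Lambda(g.f)-\rho_{\rm out}(g)\Lambda f|^2\,dg}{\mathbb E\,|\Lambda f|^2}=\frac{\int_G\|g.\kappa-\kappa\|^2dg}{\|\kappa\|^2}=2\operatorname{err}(\kappa)^2 .$$

**Capacity** Training may select any linear combination of basis filters, so the tolerance must hold on their whole span. Let $N_G(\rho,\varepsilon)$ be the largest dimension of a subspace of $\mathcal U\otimes V$ whose nonzero elements all have error at most $\varepsilon$.

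Suppose the real irrep $\rho_j$ has dimension $d_j$ and an $E_j$-dimensional endomorphism space. One copy of $\rho_j$ in a steerable basis consists of $d_j$ scalar functions and yields $E_j$ kernels of type $\rho_j$. We therefore define
$$\operatorname{Cap}_G(\varepsilon)=\sum_{j\in\widehat G}\frac{d_j}{E_j}N_G(\rho_j,\varepsilon).$$

**Theorem 2.1** (Optimal Steerable Basis). *Let $A=\int_GgPg^{-1}dg$. Let $\mathcal B$ be the span of the eigenvectors of $A$ with eigenvalue at least $1-\varepsilon^2$. For every $\rho$,*
$$N_G(\rho,\varepsilon)=\dim(\mathcal B\otimes V)^G,$$
*and the space $P(\mathcal B\otimes V)^G$ attains this dimension. In particular, $\operatorname{Cap}_G(\varepsilon)=\dim\mathcal B$.*

The invariant space $(\mathcal B\otimes V)^G$ is exactly what the Wigner–Eckart theorem builds from $\mathcal B$. Thus that construction loses nothing, given the right initial basis.

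A basis chosen once for all groups must also serve $G=\mathrm O(n)$, so its size is at most $\operatorname{Cap}_{\mathrm O(n)}$. The groups $\mathrm{SO}(n)$ and $\mathrm O(n)$ have the same capacity, because $P$ commutes with a transposition of coordinates.

### 2.2 A SHARP BOUND FOR $\mathrm O(n)$-STEERABLE BASES

**Localized Schemes** Let $b_1,\dots,b_s$ be an orthonormal basis of the range of $p$, and use the unitary Fourier transform. We call a scheme *localized* if there are lengths $a_s$ such that the probability densities
$$\frac1s\sum_k|b_k(x)|^2\qquad\text{and}\qquad\frac1s\sum_k|\widehat b_k(\xi)|^2$$
form tight families when $x$ is measured in units of $a_s$ and $\xi$ in units of $s/a_s$. This is our meaning of space–bandwidth product $O(s)$. It imposes no smoothness or translation invariance.

Let $\omega_n$ be the volume ratio of a ball to its circumscribed cube, so $\omega_2=\pi/4$ and $\omega_3=\pi/6$.

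**Theorem 2.2** (Sharp Capacity Bound). *Let $s\to\infty$ and $\varepsilon=\varepsilon_s\to0$.*

1. *Every localized separable scheme satisfies*
$$\limsup\ \frac{\operatorname{Cap}_{\mathrm O(n)}(\varepsilon)}{s^n}\le\frac{2^n}{(n+1)!}.$$
2. *Suppose $\varphi_m=\varphi(\cdot-m)$ for a fixed $\varphi$ whose integer translates form a Riesz sequence. Then the scheme is localized, and the bound improves to $\omega_n^2$.*

*Both bounds are attained when $\varepsilon\to0$ slowly enough. The first is attained by $\varphi_m=e^{-(x-m)^2/\sigma^2}$ with $\sigma^2/s\to\infty$, and the second by $\varphi=\operatorname{sinc}$.*

Read as a lower bound on the error, the theorem says the following. Fix a localized separable scheme in 3D and $\delta>0$. Any sequence of $\mathrm O(3)$-steerable bases of size $(1/3+\delta)s^3$ generates filters whose error stays bounded away from zero.

### 2.3 CAPACITY OF SUBGROUPS UNDER GAUSSIAN SAMPLING

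In this section $\varphi_m(x)=e^{-(x-m)^2/\sigma^2}$. Put $\lambda=s/(2\sigma^2)$ and
$$D_\lambda=\{x+iy:\ |y|<\pi/2,\ \cosh x\le e^\lambda\cos y\}.$$
This is a centrally symmetric convex body of area $2\pi\lambda$. Letting $G$ act complex-linearly on $\mathbb C^n$, define
$$c_G(\lambda)=\frac{\operatorname{vol}\bigcap_{g\in G}g\,D_\lambda^n}{\operatorname{vol}D_\lambda^n}.$$

**Theorem 2.3** (Weyl Law for Steerable Filters). *Fix $G$. Let $s,\sigma\to\infty$ at arbitrary relative rates. Let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\min(s,\sigma^2))$. Then*
$$\operatorname{Cap}_G(\varepsilon)=\big(c_G(\lambda)+o(1)\big)s^n .$$
*If $G$ is finite, then for every fixed $\rho$,*
$$N_G(\rho,\varepsilon)=\Big(\frac{\dim V}{|G|}\,c_G(\lambda)+o(1)\Big)s^n .$$
*For finite $G$, the condition $\varepsilon\to0$ can be relaxed to $\limsup\varepsilon^2<1/q$. Here $q$ is the index in $G$ of its subgroup of signed permutations.*

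**Example: The Two Extremes** The ratio $c_G$ is unchanged when an invertible real-linear map is applied to $D_\lambda$. After rescaling, $D_\lambda$ tends to a disk as $\lambda\to0$ and to a rectangle as $\lambda\to\infty$. Using Lemma B.2 for the disk, we get
$$c_{\mathrm O(n)}(0^+)=\frac{2^n}{(n+1)!},\qquad c_G(\infty)=\Big(\frac{\operatorname{vol}C_G}{2^n}\Big)^2,\qquad C_G:=\bigcap_{g\in G}g[-1,1]^n. \tag{1}$$
The square appears because the corners of the cube are lost twice, once in space and once in frequency.

At very small tolerances the answer is different. Let $\mathcal P_G$ be the space of real polynomials $F$ on $\mathbb R^n$ with $\partial_v^{\,s}F=0$ for all $v=ge_i$, where $g\in G$ and $1\le i\le n$.

**Theorem 2.4** (Fixed Stencil, Strong Blur). *For each $s$ and $G$ there are $C,\varepsilon_0>0$ with the following property. Whenever $C\sigma^{-2}\le\varepsilon\le\varepsilon_0$, the optimal space $\mathcal B$ is isomorphic to $\mathcal P_G$ as a representation of $G$. In particular, in this range $\operatorname{Cap}_{\mathrm O(n)}(\varepsilon)=\binom{s+n-1}{n}$.*

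## 3 IMPLEMENTATION DETAILS

The optimal kernel spaces come from a finite eigenvalue problem.

**Algorithm 1** Optimal kernel space of type $\rho$ and tolerance $\varepsilon$

1. Form the block matrix $M_0$ with blocks $\langle\varphi_y,\varphi_{y'}\rangle\,\mathrm{id}_V$.
2. Form the block matrix $M_1$ with blocks $\int_G\langle\varphi_y,g\varphi_{y'}\rangle\,\rho(g)\,dg$.
3. Return the solutions of $M_1w=\alpha M_0w$ with $\alpha\ge1-\varepsilon^2$.

For Gaussian sampling, $\langle\varphi_y,g\varphi_{y'}\rangle$ is proportional to $e^{-|y-gy'|^2/2\sigma^2}$.

**Limitations** Our results concern one linear layer, white-noise inputs and separable sampling. They count parameters and do not predict test accuracy. We do not know whether Theorem 2.2 holds without localization, and its proof gives no convergence rate. The weights are unconstrained, and strongly blurred samples can require large weights. Tolerances between the ranges of Theorems 2.3 and 2.4 are not covered.

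## 4 RELATED WORKS

Weiler et al. (2018) and Weiler & Cesa (2019) control aliasing with radius-dependent frequency cutoffs. Shen et al. (2022) discretize steerable differential operators, including icosahedral ones. Kundu & Kondor (2025) bound the equivariance error of an interpolation-based construction. These works analyze particular filters. We know of no earlier sharp bound on the number of filters that holds across bases and sampling schemes.

The closest counting results come from prolate functions (Slepian, 1964; Landau, 1967). Landa & Shkolnisky (2017) use about $(\pi/4)^2s^2$ steerable prolate functions for a Nyquist-sampled $s\times s$ image. The attainability of $\omega_n^2$ is therefore essentially classical. The exact steerability of Hermite functions of bounded total degree is also well known (e.g. Refregier, 2003). What is new in Theorem 2.2 is the two upper bounds and the attainment of the larger constant.

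Theorem 2.1 is steerable PCA (Perona, 1995) applied to the voxel space. The trace argument of Lemma A.1 follows the tradition of Landau and Berezin (1972). Lemma C.1 is an explicit, uniform instance of the decay of partial Bergman densities (Ross & Singer, 2017). The set $D_\lambda$ arises as the quadrature domain of a segment (Sakai, 1982), and we claim no novelty for the curve itself. The polynomial generators in Theorem 5.2 are those of a star configuration, found by Geramita et al. (2013, Theorem 3.6). Our contribution there is the link to filters.

## 5 INSTANTIATION ON THE ICOSAHEDRAL GROUP

Let $\tau$ be the golden ratio. Let $\mathrm I$ be the rotation group of the icosahedron whose vertices are the cyclic permutations of $(0,\pm1,\pm\tau)$. In this grid-aligned position $q=5$, and the orbit of the coordinate axes consists of the fifteen two-fold axes. The polytope $C_{\mathrm I}$ is the rhombic triacontahedron.

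**Corollary 5.1.** *For every $\lambda$, $c_{\mathrm I}(\lambda)/c_{\mathrm O(3)}(\lambda)\le1.282$. As $\lambda\to\infty$, this ratio tends to $(15(\sqrt5-2)/\pi)^2=1.270\ldots$. Under the hypotheses of Theorem 2.3, $\operatorname{Cap}_{\mathrm I}/\operatorname{Cap}_{\mathrm O(3)}$ differs from this ratio by $o(1)$.*

The gain is larger in the regime of Theorem 2.4.

**Theorem 5.2.** *Let $h_k=\dim\mathcal P_{\mathrm I}$ for $s=k+1$. Then*
$$\sum_{k\ge0}h_kt^k=\frac1{1-t^4}\left(\frac{1-t^6}{(1-t)^4}+\frac{6t^4}{(1-t^4)(1-t)^2}\right).$$
*In particular, $h_{s-1}=\frac5{16}s^3+O(s^2)$, and $\dim\mathcal P_{\mathrm I}/\dim\mathcal P_{\mathrm O(3)}\to15/8$.*

Table 1: Exact capacities in the regime of Theorem 2.4.

| $G$ | $s=3$ | $5$ | $7$ | $9$ | $11$ | limiting fraction |
|---|---|---|---|---|---|---|
| Octahedral | 27 | 125 | 343 | 729 | 1331 | $1$ |
| Icosahedral | 10 | 42 | 111 | 233 | 422 | $5/16$ |
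| $\mathrm O(3)$ | 10 | 35 | 84 | 165 | 286 | $1/6$ |

## 6 CONCLUSIONS

Under localized separable sampling, an accurate $\mathrm O(3)$-steerable basis uses asymptotically at most one third of a voxel stencil, and one third can be reached. Under wide Gaussian sampling, an icosahedral basis is asymptotically at most about 28% larger at moderate tolerances. In the limit of strong blur and very small error, it is asymptotically 87.5% larger.

# APPENDIX

Section A proves Theorem 2.1 and relates capacity to volume in phase space. Section B proves Theorem 2.2, using Section C for the sharpness of its first bound. Section C proves Theorem 2.3 and Corollary 5.1. Section D proves Theorems 2.4 and 5.2.

## A PRELIMINARIES

### A.1 PROOF OF THEOREM 2.1

The operator $A$ commutes with $G$, satisfies $0\le A\le1$, and has trace $s^n$. Hence $\mathcal B$ is a finite-dimensional representation of $G$.

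Since $\operatorname{err}(\kappa)^2=1-\langle\Pi\kappa,\kappa\rangle/\|\kappa\|^2$, the min–max principle shows that $N_G(\rho,\varepsilon)$ counts the eigenvalues of $P\Pi P$ in $[1-\varepsilon^2,1]$. For each nonzero eigenvalue, $P$ maps the eigenspace of $\Pi P\Pi$ bijectively onto that of $P\Pi P$. On invariant vectors, $\Pi P\Pi=A\otimes\mathrm{id}$. This proves the formula for $N_G$ and identifies the optimal space.

If $\rho_j$ occurs $m_j$ times in $\mathcal B$, then $N_G(\rho_j,\varepsilon)=m_jE_j$. So the capacity is $\sum_j m_jd_j=\dim\mathcal B$. ∎

From now on, $Q$ is the projection onto $\mathcal B$ and $N=\operatorname{tr}Q$. We complexify $L^2$.

### A.2 PHASE SPACE

Write $z=(x+i\xi)/\sqrt2\in\mathbb C^n$ and $d\mu=dx\,d\xi/(2\pi)^n$. The unit disk in $\mathbb C$ has measure one. The coherent states are
$$k_z(t)=\pi^{-n/4}e^{-|t-x|^2/2+i\xi\cdot(t-x/2)},$$
and the *Husimi function* of an operator is $T^\sharp(z)=\langle Tk_z,k_z\rangle$. We use the following standard facts (Folland, 1989).

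**(F1)** For a unit vector $F$, $|\langle k_z,F\rangle|^2d\mu$ is a probability measure. Its marginals are $|F|^2$ and $|\widehat F|^2$, each convolved with a fixed Gaussian. Also $\operatorname{tr}T=\int T^\sharp d\mu$ for trace class $T$.

**(F2)** We have $gk_z=k_{gz}$ for $g\in\mathrm O(n)$, and $|\langle k_z,k_w\rangle|=e^{-|z-w|^2/2}$. The Bargmann transform $e^{|z|^2/2}\langle k_z,F\rangle$ is entire in $z$.

**(F3)** The Weyl symbol $T\mapsto T^W$ is an isometry from Hilbert–Schmidt operators to $L^2(\mu)$. It respects tensor products and the action of $\mathrm O(n)$. Moreover, $T^\sharp=T^W*2^ne^{-2|z|^2}$.

**(F4)** For $n=1$ and $0<\beta\le2$, the function $e^{-\beta|z|^2}$ is the Weyl symbol of an operator $0\le\Gamma_\beta\le1$. Its eigenvalues are $\frac{1+t}2t^k$, where $t=\frac{2-\beta}{2+\beta}$.

**Lemma A.1** (Counting).

1. *If $Z$ is $G$-invariant and has finite measure, then*
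$$\mu(Z)-N\le\int_Z(1-Q^\sharp)\le\varepsilon^{-2}\int_Z(1-P^\sharp).$$
2. *Let $\Omega$ have finite measure. Put $\eta=\|P^\sharp-1_\Omega\|_1$ and $a=\int_G1_{g\Omega}\,dg$. For every $t>0$,*
$$N\le\mu\{a>1-\varepsilon^2-t\}+t^{-2}\big(\eta+\sqrt{s^n\eta}\big).$$

*Proof.* (1) Use $N=\int Q^\sharp$, the inequality $1-Q\le\varepsilon^{-2}(1-A)$, and the invariance of $Z$.

(2) Let $T=\int_\Omega|k_z\rangle\langle k_z|\,d\mu$, so $0\le T\le1$. In Hilbert–Schmidt norm,
$$\|P-T\|^2\le s^n+\mu(\Omega)-2\int_\Omega P^\sharp=\eta .$$
Since $A$ commutes with $G$ and $\|A\|^2\le s^n$,
$$\operatorname{tr}A^2=\operatorname{tr}(AP)\le\operatorname{tr}(AT)+\sqrt{s^n\eta}=\int aA^\sharp+\sqrt{s^n\eta}.$$
Let $\psi_i$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_i$. Averaging over $G$ gives $\|a-A^\sharp\|_1\le\eta$. Therefore
$$\sum_i\int(\alpha_i-a)^2|\langle k_z,\psi_i\rangle|^2d\mu=\operatorname{tr}A^2-2\int aA^\sharp+\int a^2\le\eta+\sqrt{s^n\eta}.$$
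Now write $N=\sum_{\alpha_i\ge1-\varepsilon^2}\int|\langle k_z,\psi_i\rangle|^2d\mu$. The set $\{a>1-\varepsilon^2-t\}$ contributes at most its measure. On its complement $\alpha_i-a\ge t$, so the last display bounds the rest. ∎

## B THE SHARP CAPACITY BOUND

We show that, in the limit, an accurate basis occupies a region of phase space whose projections all lie in one planar set of measure at most one. A rearrangement inequality then shows that a disk is the best such set. The main difficulty is to pass to the limit in a product of two weakly convergent sequences. Rotation invariance provides the necessary compactness.

### B.1 TWO LEMMAS

Write $z=(z_1,z')$ and $\gamma(z')=e^{-|z'|^2}$.

**Lemma B.1.** *Let $J:L^2(\mathbb C)\to L^2(\mathbb C^n)$ send $h$ to the $\mathrm O(n)$-average of $h\otimes\gamma$. Then $J$ is compact.*

*Proof.* Take the orthogonal basis $h=He^{-|z_1|^2}$, where $H$ runs over the product Hermite polynomials on $\mathbb R^2$ for the weight $e^{-2|z_1|^2}$. Under the weight $e^{-2|z|^2}$, the variables $z_1$ and $(gz)_1$ are isotropic Gaussians with correlation $g_{11}$. For $H$ of total degree $k$, Mehler's formula gives
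$$J^*Jh=\|\gamma\|^2\Big(\int_{\mathrm O(n)}g_{11}^k\,dg\Big)h .$$
Since $n\ge2$, we have $|g_{11}|<1$ almost surely, so these eigenvalues tend to zero. Each degree has finite multiplicity. ∎

**Lemma B.2.** $\mu\{z:\ |v\cdot z|\le1\text{ for all unit }v\in\mathbb R^n\}=2^n/(n+1)!$.

*Proof.* Let $a\ge b$ be the squared singular values of the $n\times2$ matrix $(\operatorname{Re}z,\operatorname{Im}z)$. The set in question is $\{a\le1\}$. The unit ball is $\{a+b\le1\}$ and has measure $1/n!$.

Lebesgue measure induces a density proportional to $(ab)^{(n-3)/2}(a-b)$ (Muirhead, 1982, Ch. 3). Substituting $b=ra$, the ratio of the two measures is
$$\frac{\int_0^1r^{(n-3)/2}(1-r)\,dr}{\int_0^1r^{(n-3)/2}(1-r)(1+r)^{-n}\,dr}=\frac{4/(n^2-1)}{2^{2-n}/(n-1)}=\frac{2^n}{n+1}.$$
For the denominator we used the antiderivative $\frac2{n-1}\big(r/(1+r)^2\big)^{(n-1)/2}$. ∎

We also use the inequality of Brascamp, Lieb & Luttinger (1974), in the following form. Let $D\subset\mathbb R^d$ have finite measure and let $v_1,\dots,v_l\in\mathbb R^n$. Then the volume of
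$$\{z\in(\mathbb R^d)^n:\ v_k\cdot z\in D\text{ for all }k\}$$
does not decrease when $D$ is replaced by the centered ball of equal volume.

### B.2 PROOF OF THEOREM 2.2

Dilations commute with $\mathrm O(n)$, so we may dilate each scheme to make $a_s=\sqrt s$. Pass to a subsequence along which $N/s^n$ tends to its upper limit.

**Weak Limits** Put $w_s(z)=Q^W(\sqrt s\,z)$ and $f_s(z_1)=p^W(\sqrt s\,z_1)$. By (F3),
$$\|f_s\|_2^2=1,\qquad\|w_s\|_2^2=N/s^n\le(1-\varepsilon^2)^{-1}.$$
Along a further subsequence they converge weakly in $L^2$ to $f$ and $w$, and $w$ is $\mathrm O(n)$-invariant.

After rescaling, the convolution in (F3) is an approximate identity. So the rescaled Husimi functions have the same weak limits. It follows that $0\le f,w\le1$ and $\int f\le1$.

We have $Q\le A/(1-\varepsilon^2)$, and $A^\sharp$ and $P^\sharp$ have equal mass outside every centered ball. By localization and (F1), the measures $Q^\sharp(\sqrt s\,z)\,d\mu$ are therefore tight. Hence
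$$N/s^n\to\int w\,d\mu. \tag{2}$$

**The Support of $w$** For $r\ge1$, (F4) gives the operator inequalities
$$(\Gamma_{1/(rs)}-p)\otimes\Gamma_{1/s}^{\otimes(n-1)}\le(1-p)\otimes\Gamma_{1/s}^{\otimes(n-1)}\le1-P .$$
Also $\operatorname{tr}Q(1-P)=\operatorname{tr}Q(1-A)\le\varepsilon^2N$. Taking the trace against $Q$ and using (F3),
$$\int w_s(z)\big(e^{-|z_1|^2/r}-f_s(z_1)\big)\gamma(z')\,d\mu\le\varepsilon^2N/s^n\to0 .$$
Since $w_s$ is invariant, $\langle w_s,f_s\otimes\gamma\rangle=\langle w_s,Jf_s\rangle$. By Lemma B.1, $Jf_s\to Jf$ in norm, so we may pass to the limit in $s$. Letting $r\to\infty$ afterwards gives
$$\int w(z)\,(1-f(z_1))\,\gamma(z')\,d\mu\le0 .$$
The integrand is nonnegative. Put $D=\{f=1\}$, so that $\mu(D)\le1$. Then $w$ vanishes almost everywhere outside $\{z_1\in D\}$. By invariance, it vanishes almost everywhere outside $\{v\cdot z\in D\}$, for each unit vector $v$.

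**Rearrangement** Choose a dense sequence of unit vectors $v_k$ that begins with the coordinate axes. For every $l$,
$$\int w\le\mu\{v_k\cdot z\in D,\ k\le l\}\le\mu\{|v_k\cdot z|\le1,\ k\le l\}.$$
Let $l\to\infty$. Lemma B.2 and Eq. 2 prove part 1.

**Fixed Kernels** Let $\psi$ be the orthonormalization of $\varphi$. Its integer translates $\psi_m$ form an orthonormal basis of the closed span of all integer translates of $\varphi$. The lower Riesz bound and the inclusion of spans give
$$p\le C\sum_{|m|<s/2}|\varphi_m\rangle\langle\varphi_m|,\qquad p\le\sum_{m\in\mathbb Z}|\psi_m\rangle\langle\psi_m| .$$
The first inequality shows that the scheme is localized with $a_s=s$. In the rescaled phase space, $x$ is then the original position divided by $s$, and $\xi$ is the original frequency. The same inequality shows that $f$ vanishes for $|x|>1/2$.

By (F1), the rescaled Husimi measure of $\psi_0$ tends weakly to $\delta_0\otimes|\widehat\psi|^2d\xi$. That of $\psi_m$ is its translate by $m/s$. Test the second inequality against nonnegative continuous functions of compact support. The sum over $m$ becomes a Riemann sum, and we obtain $f(x,\xi)\le2\pi|\widehat\psi(\xi)|^2$.

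Thus, up to a null set, $D\subset[-\frac12,\frac12]\times\Xi$ for a set $\Xi$ of length at most $2\pi$. Apply the rearrangement step to $x$ and $\xi$ separately, with $d=1$. It bounds $\int w$ by the measure of
$$Z_0=\{|x|\le\tfrac12,\ |\xi|\le\pi\},$$
which is $\omega_n^2$. This proves part 2.

**Sharpness** For $\varphi=\operatorname{sinc}$, the argument above gives $f\le1_{[-1/2,1/2]\times[-\pi,\pi]}$ for every weak limit $f$. Tightness gives $\int f=1$, so equality holds. Hence $\int_{\sqrt sZ_0}(1-P^\sharp)=o(s^n)$. By Lemma A.1(1), $N\ge(\omega_n^2-o(1))s^n$ when $\varepsilon\to0$ slowly enough.

For Gaussians with $\lambda\to0$, the set $\sigma D_\lambda$ has diameter $O(\sqrt s)$. The scheme is therefore localized, by Eq. 6 below and (F1). Theorem 2.3 and Eq. 1 show that it attains the first bound. ∎

## C GAUSSIAN SAMPLING

### C.1 THE SPAN OF EQUALLY SPACED GAUSSIANS

After a dilation, $p$ projects onto the span of the coherent states $k_{m/\sigma}$. In this subsection, $\zeta=z/\sigma=x+iy$. Define
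$$\theta(\zeta)=\frac{e^\lambda\cos y-\cosh x}{e^\lambda-1}.$$
This function is concave for $|y|<\pi/2$, and $D_\lambda=\{\theta\ge0\}$ there. Since $\theta(0)=1$, we have $\theta\ge1-t$ on $tD_\lambda$ for $0\le t\le1$.

The width of $D_\lambda$ at height $y$ is $2\operatorname{arcosh}(e^\lambda\cos y)$. Differentiate the area in $\lambda$ and substitute $u=e^\lambda\sin y$. The result is $2\int(e^{2\lambda}-1-u^2)^{-1/2}du=2\pi$. So $D_\lambda$ has area $2\pi\lambda$, and $\mu(\sigma D_\lambda)=s$.

Put $M=\min(s,\sigma^2)$.

**Lemma C.1.** *There is an absolute constant $C$ such that, for $\sigma\ge1$, $0\le t\le1$ and $z\in t\sigma D_\lambda$,*
$$1-p^\sharp(z)\le Ce^{-M(1-t)^2/8}.$$

*Proof.* **A potential.** Define
$$L(\zeta)=\int_{-\lambda}^\lambda\log\Big|\sinh\frac{\zeta-u}2\Big|\,du,\qquad\Psi=|\zeta|^2-2L,\qquad S(\zeta)=\frac12\int_{-\lambda}^\lambda\coth\frac{\zeta-u}2\,du .$$
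The function $\Psi$ is continuous and even in $y$. For $0<y<\pi/2$ we have $\partial_\zeta\Psi=\bar\zeta-S$.

Put $\alpha=e^{\lambda+iy}-e^{-x}$ and $\beta=e^x-e^{\lambda-iy}$. Both have imaginary part $e^\lambda\sin y>0$, and
$$S-\bar\zeta=\log\alpha-\log\beta,\qquad\alpha-\beta=2(e^\lambda-1)\theta,\qquad\alpha\beta=2e^\lambda(\cosh\zeta-\cosh\lambda). \tag{3}$$
To check the first identity, exponentiate and use $e^S=\sinh\frac{\zeta+\lambda}2\big/\sinh\frac{\zeta-\lambda}2$. Letting $x\to\infty$ shows that the principal branches are the correct ones.

It follows that $|\operatorname{Im}S|\le3\pi/2$, and that $S=\bar\zeta$ on the upper boundary of $D_\lambda$. So $\Psi$ takes a constant value $\Psi_0$ on $\partial D_\lambda$.

On $D_\lambda$ we have $|\cosh\zeta-1|=\cosh x-\cos y\le e^\lambda-1$. Hence $|\alpha\beta|\le4e^\lambda(e^\lambda-1)$. In the upper half of $D_\lambda$, Eq. 3 gives $\arg\beta\ge\arg\alpha$ and
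$$-\partial_y\Psi=2(\arg\beta-\arg\alpha)\ge2\sin(\arg\beta-\arg\alpha)=\frac{2(\alpha-\beta)\operatorname{Im}\alpha}{|\alpha\beta|}\ge\theta\sin y .$$
Since $\sin y=-(1-e^{-\lambda})\partial_y\theta$, integrating vertically up to the boundary yields
$$\sigma^2(\Psi-\Psi_0)\ge\tfrac12\sigma^2(1-e^{-\lambda})\theta^2\ge M\theta^2/8\quad\text{on }D_\lambda. \tag{4}$$

**Discretization.** The points $u_m=m/\sigma^2$ are the midpoints of $s$ equal subintervals of $[-\lambda,\lambda]$. Put
$$R(\zeta)=\sum_m\log\Big|\sinh\frac{\zeta-u_m}2\Big|-\sigma^2L(\zeta).$$
The second $u$-derivative of the integrand of $L$ has modulus at most $\frac12(\cosh(x-u)-\cos y)^{-1}$. The integral of this bound over $[-\lambda,\lambda]$ equals $|\operatorname{Im}S|/\sin y$. The midpoint rule therefore gives
$$|R|\le\frac{|\operatorname{Im}S|}{8\sigma^2\sin y}\qquad(0<y<\pi/2).$$
This is at most $1$ on the boundary, where $|\operatorname{Im}S|=y$. It is also at most $1$ when $y\ge\sigma^{-2}$.

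For $0\le y<\sigma^{-2}$, each term of the sum in $R$ increases with $y$, while $|\partial_yL|=|\operatorname{Im}S|\le3\pi/2$. So $R(x+iy)\le R(x+i\sigma^{-2})+3\pi/2$. By symmetry and continuity,
$$R\ge-1\ \text{ on }\partial D_\lambda,\qquad R\le6\ \text{ on }D_\lambda. \tag{5}$$

**Maximum principle.** Let $F$ be the Bargmann transform of a unit vector orthogonal to the range of $p$. Then $F(m/\sigma)=0$ for all $m$, and $|F(z)|^2e^{-|z|^2}\le1$. The function
$$H(\zeta)=2\log\left|\frac{F(\sigma\zeta)}{\prod_m\sinh\frac{\zeta-u_m}2}\right|$$
is subharmonic near $D_\lambda$, and
$$\log\big(|F(z)|^2e^{-|z|^2}\big)=H-\sigma^2\Psi+2R .$$
By Eq. 5, $H\le\sigma^2\Psi_0+2$ on the boundary, and hence throughout $D_\lambda$. Eqs. 4 and 5 now give $|F(z)|^2e^{-|z|^2}\le e^{14-M\theta^2/8}$. The supremum of the left side over all such $F$ is $1-p^\sharp(z)$. ∎

### C.2 PROOF OF THEOREM 2.3

Put $D=\sigma D_\lambda$, $\Omega=D^n$ and $Z=\bigcap_gg\Omega$. Then $\mu(Z)=c_G(\lambda)s^n$.

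Integrating Lemma C.1 over the dilates of $D$ gives $\int_D(1-p^\sharp)=O(sM^{-1/2})$. Moreover, $1-P^\sharp(z)\le\sum_i(1-p^\sharp(z_i))$ and $\int P^\sharp=\mu(\Omega)$. Therefore
$$\eta=\|P^\sharp-1_\Omega\|_1=O(s^nM^{-1/2}). \tag{6}$$

**Lower Bound** Fix $0<\delta<1$. Lemmas A.1(1) and C.1 give
$$\int_{(1-\delta)Z}(1-Q^\sharp)\le Cn\,\varepsilon^{-2}e^{-M\delta^2/8}s^n=o(s^n).$$
Since $\delta$ is arbitrary,
$$\int_Z(1-Q^\sharp)=o(s^n), \tag{7}$$
and so $N\ge\mu(Z)-o(s^n)$.

**Upper Bound** Let $a=\int_G1_{g\Omega}\,dg$. Let $\nu_z(v)$ be the norm of $v\cdot z$ with respect to the unit ball $D$. This is a seminorm in $v$, and $z\in g\Omega$ exactly when $\nu_z(ge_i)\le1$ for all $i$. In particular, $a(z)>0$ implies $\nu_z(v)\le\sqrt n\,|v|$.

Suppose also that $z\notin(1+\delta)Z$. Then $\nu_z(g_0e_i)>1+\delta$ for some $g_0$ and $i$. It follows that $z\notin g\Omega$ whenever $\|g-g_0\|<\delta/\sqrt n$. These $g$ have Haar measure $b>0$, depending only on $G$ and $\delta$. Thus
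$$\{a>1-b\}\subset(1+\delta)Z .$$
Lemma A.1(2) with $t=b/2$, together with Eq. 6, gives $N\le(1+\delta)^{2n}\mu(Z)+o(s^n)$. Now let $\delta\to0$.

For finite $G$, signed permutations preserve $\Omega$, so $a$ takes values in $q^{-1}\mathbb Z$. Hence $\{a>1-1/q\}=Z$. Lemma A.1(2) then gives the upper bound whenever $\limsup\varepsilon^2<1/q$.

**Field Types** Let $G$ be finite. Eq. 7 and $N=\mu(Z)+o(s^n)$ imply $\|Q^\sharp-1_Z\|_1=o(s^n)$. Since $g$ commutes with $Q$,
$$|(gQ)^\sharp|\le Q^\sharp,\qquad|(g(1-Q))^\sharp|\le1-Q^\sharp .$$
Use the first bound outside $Z$ and the second on $Z$. By (F2),
$$|\operatorname{tr}(gQ)|\le\int_\Omega e^{-|gz-z|^2/2}d\mu+o(s^n).$$
For $g\ne1$, integrate first over a coordinate on which $gz-z$ depends. This shows that the integral is $O(s^{n-1})$. The character formula
$$N_G(\rho,\varepsilon)=\frac1{|G|}\sum_g\operatorname{tr}(gQ)\operatorname{tr}\rho(g)$$
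completes the proof. ∎

### C.3 PROOF OF COROLLARY 5.1

The body $Z$ is the unit ball of the norm $|z|_G=\max_{g,i}\nu_z(ge_i)$. Fix $z\ne0$, and let the unit vector $v_0$ maximize $\nu_z$.

A linear functional supporting $\nu_z$ at $v_0$ has Euclidean norm at most $|z|_{\mathrm O(3)}$, and takes that value at $v_0$. It must therefore equal $|z|_{\mathrm O(3)}\langle v_0,\cdot\rangle$. If $r$ is the radial function of $C_{\mathrm I}$, it follows that
$$|hz|_{\mathrm I}\ge|z|_{\mathrm O(3)}/r(hv_0)\qquad\text{for all }h\in\mathrm O(3).$$
The volume of $Z$ is proportional to $\int_{S^5}|z|_G^{-6}$. Averaging over $h$, we find that $c_{\mathrm I}/c_{\mathrm O(3)}$ is at most the mean of $r^6$ on $S^2$.

The polytope $C_{\mathrm I}$ has thirty rhombic faces at distance one from the origin, with half-diagonals $\tau^{-1}$ and $\tau^{-2}$. Its volume is $20(\sqrt5-2)$, so Eq. 1 gives the limit as $\lambda\to\infty$.

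For $u$ uniform on a centered face,
$$\mathbb E|u|^2=\frac{\tau^{-2}+\tau^{-4}}6<0.088,\qquad\mathbb E|u|^4=\frac{\tau^{-4}+\tau^{-8}}{15}+\frac{\tau^{-6}}{45}<0.0124 .$$
The solid angle element is $(1+|u|^2)^{-3/2}du$. Hence the mean of $r^6$ is
$$\frac{15(\sqrt5-2)}\pi\,\mathbb E(1+|u|^2)^{3/2}\le1.1272\Big(1+\tfrac32(0.088)+\tfrac38(0.0124)\Big)<1.282 .$$

Finally, $Z\supset n^{-1/2}\Omega$ for every $G$, so $c_G\ge n^{-n}$. We may therefore divide the asymptotics in Theorem 2.3. ∎

## D FIXED STENCILS

### D.1 PROOF OF THEOREM 2.4

In the Bargmann picture, the range of $p$ is spanned by the functions $e^{mz/\sigma}$. For each $j<s$, choose weights with $\sum_mw_{jm}m^l=j!\,\delta_{jl}$ for all $l<s$. Then, in norm,
$$\sigma^j\sum_mw_{jm}e^{mz/\sigma}=z^j+O(\sigma^{-2}).$$
For $j=s-1$ this uses $\sum_mw_{jm}m^s=0$, which follows from the symmetry of the nodes.

Let $P_\infty$ project onto the polynomials of degree less than $s$ in each variable. We obtain $\|P-P_\infty\|\le C'\sigma^{-2}$ in operator norm. The same bound holds for $A-A_\infty$, where $A_\infty=\int gP_\infty g^{-1}dg$.

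The operator $A_\infty$ has finite rank, and its eigenspace for the eigenvalue $1$ is $\mathcal P_G$. Let $1-\delta$ be its next eigenvalue. Take $\varepsilon_0^2=\delta/2$, and take $C>C'$ so large that $C'\varepsilon_0/C<\delta/2$. The min–max principle then gives $\dim\mathcal B\le\dim\mathcal P_G$.

For a unit vector $F\in\mathcal P_G$,
$$\langle(1-A)F,F\rangle=\int_G\|(P_\infty-P)g^{-1}F\|^2dg\le C'^2\sigma^{-4}<\varepsilon^2 .$$
So $QF\ne0$. Hence $Q:\mathcal P_G\to\mathcal B$ is an injective $G$-map, and therefore an isomorphism.

A nonzero form of degree $d$ has degree $d$ along every direction at which it does not vanish. So $\mathcal P_{\mathrm O(n)}$ consists of the polynomials of total degree less than $s$. ∎

### D.2 PROOF OF THEOREM 5.2

Let $a_1,\dots,a_6$ span the five-fold axes. No three are coplanar, and the two-fold axes are $v_{ij}=a_i\times a_j$. Put
$$\ell_i=\langle a_i,\cdot\rangle,\qquad\Phi=\prod_i\ell_i,\qquad\Phi_i=\Phi/\ell_i .$$
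Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ along every $v_{ij}$, with $\mathcal P_k=0$ for $k<0$. This space is spanned by forms, and $h_k=\dim\mathcal P_k$.

Degree along a direction is additive under products. Along each $v_{ij}$, $\Phi$ has degree exactly $4$ and every $\Phi_l$ has degree at most $4$. In particular, the multiples of $\Phi$ in $\mathcal P_k$ form the subspace $\Phi\mathcal P_{k-4}$.

Let $\mathrm{Pol}_k$ be the polynomials of total degree at most $k$. Let $\mathcal H^i_e$ be the forms of degree $e$ in two coordinates on the plane $a_i^\perp$. Both are zero for negative degrees. We claim that
$$\mathcal P_k/\Phi\mathcal P_{k-4}\ \cong\ \mathrm{Pol}_k/\Phi\,\mathrm{Pol}_{k-6}\ \oplus\ \bigoplus_{m\ge1}\bigoplus_{i=1}^6\Phi_i^m\,\mathcal H^i_{k-4m}. \tag{8}$$

In degrees at most $k$ there is no constraint, which gives the first summand. The other summands lie in $\mathcal P_k$ by additivity.

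Now let $F\in\mathcal P_k$ be a form of degree $k+m$, with $m\ge1$. It vanishes to order at least $m$ on each line $\mathbb Rv_{ij}$. Its restriction to $a_i^\perp$ is therefore divisible by $\ell_j^m$ for all $j\ne i$. So this restriction equals $\Phi_i^mH_i$ for a unique $H_i\in\mathcal H^i_{k-4m}$.

Since $\Phi_j$ vanishes on $a_i^\perp$ for $j\ne i$, the difference $F-\sum_i\Phi_i^mH_i$ vanishes on all six planes. It is therefore a multiple of $\Phi$. Uniqueness of the $H_i$ shows that the sum is direct, which proves Eq. 8.

Taking dimensions in Eq. 8 gives the generating function. At $t=1$ it has a pole of order four, with leading coefficient $\frac64+\frac6{16}=\frac{15}8$. Its other poles lie on the unit circle and have order at most two. Hence
$$h_k=\frac{15}8\cdot\frac{k^3}6+O(k^2)=\frac5{16}k^3+O(k^2).\qquad∎$$
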